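# Tight Page-Fault Bounds for Ill-Conditioned, Strongly Convex Sums of Non-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Page faults can dominate the cost of an incremental gradient method once the dataset exceeds physical memory. We determine how many faults are needed to minimize a $\mu$-strongly convex average of $N$ components, each $L$-smooth and possibly non-convex, when all but $K$ of them fit into memory. The initial filling of memory and gradient queries to resident components are free. Suppose that $\kappa=L/\mu$ exceeds a large constant times $N/\sqrt K$, and that the dimension is large compared with $\kappa^2$ times the number of queries. Then the answer is $\Theta(K^{5/4}\sqrt{\kappa/N}\log(1/\epsilon))$ for randomized algorithms and $\Theta(K^{3/2}\sqrt{\kappa/N}\log(1/\epsilon))$ for deterministic ones. Our main result is the randomized lower bound. It holds for quadratics, for every eviction policy, and without any span assumption. Both rates are attained with $\mathcal O(1)$ stored vectors by a method that swaps only one memory slot.

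## 1 Introduction

This paper studies the data movement needed to solve

$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^N f_i(w),\tag{1}$$

where $F$ is strongly convex and the components $f_i$ are smooth but need not be convex. The class contains regularized empirical risk minimization, as well as the proximal subproblems of non-convex solvers. We write $\kappa$ for the condition number.

[Xie et al., 2018] argue that Incremental Gradient (IG) methods for Problem (1) should be judged by their page faults, and they measure running time at several memory sizes. Their SIG algorithm is a cyclic version of SVRG [Johnson and Zhang, 2013]. It stores $\mathcal O(1)$ vectors and needs $\mathcal O(\kappa^2\log(1/\epsilon))$ passes. Later work improves the dependence on $\kappa$ for methods of this kind when the components are convex [Malinovsky et al., 2023, Medyakov et al., 2026]. With random access, $\tilde{\mathcal O}(N+N^{3/4}\sqrt\kappa)$ gradient evaluations suffice without component convexity [Shalev-Shwartz, 2016, Allen-Zhu, 2018].

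Gradient counts do not tell us how far the number of faults can be reduced. A method may work on the resident data for as long as it likes before loading more, as out-of-core solvers do [Yu et al., 2010, Dünner et al., 2017], and it may choose what to evict. If only a small part of the data is missing, the resident part is an accurate model of $F$. The lower bounds of [Woodworth and Srebro, 2016, Zhou and Gu, 2019] charge every oracle call and do not cover such methods.

Let $K$ be the number of components that do not fit into memory. Our contributions are the following. The lower bounds concern first-order algorithms in high dimension, as specified in Section 2, and $C$ is an absolute constant.

- For every $1\le K<N$ and $\kappa\ge CN/\sqrt K$, any randomized algorithm needs $\Omega(K^{5/4}\sqrt{\kappa/N}\log(1/\epsilon))$ faults (Theorem 1). This holds even if it keeps every gradient it has seen.
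- A snapshot-based method adapted from [Lin et al., 2023] attains this bound (Theorem 2). It keeps a fixed set of components in all slots but one. In this regime, better eviction policies and gradient tables therefore save at most a constant factor in the worst case.
- In the same regime, determinism costs a factor $\Theta(K^{1/4})$, whatever the value of $N$ (Theorem 3). For a memory with one slot, we also obtain the tight trade-off between sequential reads and seeks (Corollary 1).

Table 1: Page faults for $\kappa\ge CN/\sqrt K$, omitting constants and the factor $\log(1/\epsilon)$. Each method is run with all slots but one holding fixed components. The entry for Katyusha X [Allen-Zhu, 2018] is an expectation, up to logarithms.

| Algorithm | SIG | Katyusha X | Algorithm 1, $m=1$ | Algorithm 1, $m=K$ |
|---|---|---|---|---|
| Deterministic or randomized | D | R | D | R |
| Page faults | $K\kappa^2$ | $KN^{-1/4}\sqrt\kappa$ | $K^{3/2}\sqrt{\kappa/N}$ | $K^{5/4}\sqrt{\kappa/N}$ |
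| Matching lower bound | – | – | Theorem 3 | Theorem 1 |

## 2 Assumptions and Notations

We use the problem class of [Xie et al., 2018].

**Assumption 1.** *Each gradient $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *The average $F$ is $\mu$-strongly convex.*

Let $\kappa=L/\mu$ and let $w^*$ be the minimizer. Algorithms start at the origin, and $\hat w$ is an *$\epsilon$-solution* if $\|\hat w-w^*\|^2\le\epsilon\|w^*\|^2$. Throughout, $0<\epsilon\le1/2$. The orthogonal projection onto a subspace $U$ is denoted by $\Pi_U$.

Memory has $N-K$ slots, where $1\le K<N$. Each slot holds one component, which may stand for the average loss over one disk page. An algorithm chooses the initial residents for free and then uses two operations.

- A *query* returns $f_i(w)$ and $\nabla f_i(w)$ for a resident $i$ and any $w\in\mathbb R^d$.
- A *fault* replaces a resident component by a non-resident one. The algorithm chooses both.

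The algorithm knows all parameters, may remember all answers, and may perform any measurable computation. A *$(Q,P)$-algorithm* makes at most $Q\ge1$ queries and at most $P$ faults, whatever answers it receives.

In the statements below, $c$ and $C$ are sufficiently small and sufficiently large positive absolute constants. Our lower bounds assume

$$d\ge C\kappa^2\big(Q+\log(\kappa/\epsilon)\big).\tag{2}$$

Some relation between $Q$ and $d$ is necessary for quadratic instances. With $d+1$ queries per component, an algorithm could copy the whole problem and finish after $K$ faults.

## 3 Preliminary

### 3.1 Existing Lower Bound Schemes

**Hidden chains.** [Woodworth and Srebro, 2016] distribute the links of a chain among the components. For convex components, they obtain lower bounds of order $N\sqrt\kappa$ and $\sqrt{N\kappa}$ on deterministic and randomized oracle calls. [Zhou and Gu, 2019] reach $N^{3/4}\sqrt\kappa$ under average smoothness, which permits components that violate Assumption 1 by a factor $\sqrt N$. Related constructions give communication lower bounds under span restrictions [Lin et al., 2023, Wang, 2026]. [Peng et al., 2026] handle individual smoothness for non-convex and Polyak–Łojasiewicz objectives by hiding a weak signal across many components, with every query charged. Our instance also spreads its signal, but it must withstand free queries to nearly all components at once.

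**Random matrices.** [Simchowitz, 2018] and [Braverman et al., 2020] use random Hessians to bound the gradient complexity of a single quadratic. See [Shamir, 2026] for a sharp bound in that setting. From the first two papers we borrow the observation that the unqueried corner of such a matrix is again a random matrix of the same type.

### 3.2 Phases

Cut an execution at every $(\lfloor K/2\rfloor+1)$-th fault, and call the pieces between the cutting faults *phases*. With $P$ faults there are at most $1+2P/K$ phases. A phase contains at most $\lfloor K/2\rfloor$ faults, so at least $\lceil K/2\rceil$ components are never resident during it. We call these components *idle* in that phase.

### 3.3 Gaussian Matrices

A $\mathrm{GOE}(d)$ matrix is symmetric, with independent entries $\mathcal N(0,1/d)$ above the diagonal and $\mathcal N(0,2/d)$ on it. Its law is invariant under orthogonal conjugation. We use the following standard facts. The first two are in [Davidson and Szarek, 2001] and the third is in [Dumitriu and Edelman, 2002].

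**(F1)** If $G\sim\mathrm{GOE}(d)$, then $\Pr(\|G\|>2+t)\le2e^{-dt^2/4}$ for $t>0$.

**(F2)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\min}<\sqrt a-\sqrt b-t$ and $\sigma_{\max}>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$.

**(F3)** A $d'\times d'$ principal block of $\mathrm{GOE}(d)$ has the same eigenvalue law as a symmetric tridiagonal matrix with independent entries, whose diagonal entries are $\mathcal N(0,2/d)$ and whose $j$-th off-diagonal entry is $\chi_{d'-j}/\sqrt d$.

We also use Gaussian conditioning, as in [Bayati and Montanari, 2011].

**(F4)** Suppose that a bounded number of linear functionals of a standard Gaussian vector are measured, each chosen from the earlier outcomes. Given the transcript, the projection of the vector onto the orthogonal complement of these functionals is standard Gaussian on that complement.

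Fact (F4) follows by induction. Given the past, the next functional is fixed and reveals at most one coordinate of the unmeasured part, which is independent of the other coordinates. Adaptive stopping is covered by padding with zero functionals. In particular, functionals that are selected from the transcript and are uncorrelated with all measured ones keep their unconditional joint law.

## 4 A Masked Gaussian Instance

The Hessian of our objective is a shifted GOE matrix. Each component carries this Hessian plus a large Gaussian mask. The masks sum to zero, as in additive secret sharing, so they do not affect $F$. An algorithm can cancel most of them, but it cannot cancel the masks of the idle components.

Let $G_1,\dots,G_N$ be independent $\mathrm{GOE}(d)$ matrices. For $a\in\mathbb R^N$ put $G(a)=\sum_i a_iG_i$. Then

$$\mathbb E\,\langle x,G(a)y\rangle\langle x',G(a')y'\rangle=\frac{\langle a,a'\rangle}{d}\Big(\langle x,x'\rangle\langle y,y'\rangle+\langle x,y'\rangle\langle y,x'\rangle\Big).\tag{3}$$

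Let $e_i$ be the standard basis vectors of $\mathbb R^N$, and define

$$\nu=\frac{\mathbf 1}{\sqrt N},\qquad G=G(\nu),\qquad r_i=e_i-\frac{\mathbf 1}{N}+\frac{\sqrt K}{N}\nu,\qquad \gamma=\frac{24N}{\kappa\sqrt K}.$$

Note that $G\sim\mathrm{GOE}(d)$. We assume $\gamma\le1$. For a fixed unit vector $b\in\mathbb R^d$, the components are

$$f_i(w)=\frac L{12}\Big(\frac12w^\top A_iw-\frac{\sqrt K}{N}\langle b,w\rangle\Big),\qquad A_i=\frac{\sqrt K}{N}(2+\gamma)I-G(r_i).\tag{4}$$

The average of the $r_i$ is $(\sqrt K/N)\nu$. Hence

$$\nabla F(w)=\frac{L\sqrt K}{12N}\Big(\big((2+\gamma)I-G\big)w-b\Big).$$

Let $\mathcal V$ be the event that $\|G\|\le2+\gamma/2$ and $\|G_i\|\le3$ for all $i$. By (F1),

$$\Pr(\mathcal V)\ge1-2e^{-\gamma^2d/16}-2Ne^{-d/4}.\tag{5}$$

On $\mathcal V$ we have

$$\|A_i\|\le\Big\|G_i-\frac1N\sum_jG_j\Big\|+\|(2+\gamma)I-G\|\le12,\qquad \nabla^2F\succeq\frac{L\sqrt K\gamma}{24N}I=\mu I.$$

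So Assumptions 1 and 2 hold on $\mathcal V$, and the minimizer solves

$$\big((2+\gamma)I-G\big)w^*=b.\tag{6}$$

The weight $\sqrt K/N$ is chosen so that any $K/2$ idle components hide a constant fraction of the variance of $G$.

**Lemma 1.** *For every $\mathcal I\subseteq\{1,\dots,N\}$ with $|\mathcal I|\ge K/2$, there is a unit vector $z\in\mathbb R^N$ such that $\langle z,r_i\rangle=0$ for all $i\notin\mathcal I$ and $\langle z,\nu\rangle^2\ge1/3$.*

*Proof.* Let $s=|\mathcal I|$ and

$$\tilde z=\Big(\mathbf 1_{\mathcal I}-\frac sN\mathbf 1\Big)+\frac s{\sqrt K}\nu.$$

The term in parentheses is orthogonal to $\nu$ and has squared norm at most $s$. For $i\notin\mathcal I$,

$$\langle\tilde z,r_i\rangle=-\frac sN+\frac s{\sqrt K}\cdot\frac{\sqrt K}N=0.$$

The vector $z=\tilde z/\|\tilde z\|$ satisfies $\langle z,\nu\rangle^2\ge\frac{s^2/K}{s+s^2/K}=\frac s{K+s}\ge\frac13$. □

## 5 Lower Bound Analysis

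We track the squared distance from $w^*$ to the span of all query points. The aim is to show that one phase removes only an $\mathcal O(\sqrt\gamma)$ fraction of it, however many of the $Q$ queries the phase uses.

The argument has two steps. First, the hidden part of $G$ sends each newly queried direction into the unexplored subspace. Second, the unexplored block of $G$ has many eigenvalues near $2$, so solving (6) amplifies what was sent there. The next lemma supplies the second step.

**Lemma 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $0<\gamma\le1$, and let $q\ge1$ be an integer with $\gamma^2d\ge C_1q$. Fix subspaces $Y\subseteq U\subseteq\mathbb R^d$ with $\dim Y\le q$ and $\dim U\ge d-q$. Let $X$ be the compression of a $\mathrm{GOE}(d)$ matrix to $U$. With probability at least $1-C_1\gamma^{-2}e^{-c_1\gamma^2d}$, all $x\in U$ and $y\in Y$ with $((2+\gamma)I-X)x=y$ satisfy*

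$$\|y\|^2\le C_1\sqrt\gamma\,\|x\|^2.$$

Appendix A contains the proof.

**Theorem 1.** *Let $1\le K<N$ and $\kappa\ge CN/\sqrt K$, and suppose that (2) holds. Draw the instance (4) conditioned on $\mathcal V$, so that Assumptions 1 and 2 are satisfied. Every randomized $(Q,P)$-algorithm with*

$$P\le c\,K^{5/4}\sqrt{\kappa/N}\,\log(1/\epsilon)$$

*returns an $\epsilon$-solution with probability at most $e^{-Q}$.*

**Remark 1.** *The bound survives advice. Suppose that the algorithm also receives $Q$ bits computed from the entire instance. A union bound over these bits limits its success probability to $(2/e)^Q$. A complete list of loads and evictions takes at most $N+2P\lceil\log_2N\rceil$ bits. For $Q$ at least this large, the lower bound thus covers paging schedules chosen with full knowledge of the data.*

**Remark 2.** *With one slot, $K=N-1$, and no algorithm needs more faults than queries. For $\kappa\ge2C\sqrt N$ and in polynomial dimension, Theorem 1 then gives $\Omega(N^{3/4}\sqrt\kappa\log(1/\epsilon))$ gradient evaluations. This is the rate of [Zhou and Gu, 2019], with Assumption 1 in place of average smoothness. At the other extreme, when $\kappa\ge CN$, a memory that is one slot short already forces $\Omega(\sqrt{\kappa/N}\log(1/\epsilon))$ faults.*

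*Proof.* Fix the coins of the algorithm. We run it on the unconditioned instance and condition on $\mathcal V$ at the end. Treat $b$ as an extra first query point and the output $\hat w$ as an extra last one. Append empty phases so that there are exactly $T=1+\lfloor2P/K\rfloor$ phases.

Let $V_t$ be the span of the query points in phases $1,\dots,t$, with $V_0=\{0\}$. Then $\dim V_t\le q:=Q+2$. The hypotheses give $1/\kappa\le\gamma\le24/C$ and

$$\gamma^2d\ge C\big(Q+\log(\kappa/\epsilon)\big).\tag{7}$$

For large $C$, Lemma 2 therefore applies and $q\le d/100$.

**Additional measurements.** At the end of phase $t$, its idle set is determined by the transcript. Let $z$ be the vector that Lemma 1 gives for this set, and put

$$\tau=\langle z,\nu\rangle,\qquad Z=G(z),\qquad G'=G(\nu-\tau z).$$

Thus $G=G'+\tau Z$, with $\nu-\tau z\perp z$ and $\tau^2\ge1/3$. For the analysis, we now make two batches of measurements, using bases of the subspaces involved:

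(a) $G(a)v$ for all $a\perp z$ and $v\in V_t$;

(b) $Zv$ for all $v\in V_t$.

A query $(i,w)$ in phase $t$ is answered from $G(r_i)w$, where $r_i\perp z$ and $w\in V_t$. Its answer is therefore part of batch (a). By induction on $t$, the functionals measured up to batch (b) span exactly the entries of $G_iv$ for $1\le i\le N$ and $v\in V_t$. All measurements are linear and chosen adaptively, so (F4) applies after each batch.

Write $W=V_t\cap V_{t-1}^\perp$ and $U=V_t^\perp$.

**New directions reach the unexplored subspace.** Condition on the transcript after batch (a). The subspace

$$U'=\big(V_t+GV_{t-1}+G'W\big)^\perp\subseteq U$$

is now fixed and has dimension at least $d-2q$. For $v\in V_t$,

$$Gv=G\,\Pi_{V_{t-1}}v+G'\,\Pi_Wv+\tau Z\,\Pi_Wv,$$

so $\Pi_{U'}Gv=\tau\,\Pi_{U'}Z\,\Pi_Wv$.

Consider the functionals $\langle u,Zw\rangle$ with $u\in U'$ and $w\in W$. By (3), they are uncorrelated with batch (a), because $a\perp z$ there. They are uncorrelated with the measurements from earlier phases, because $u$ and $w$ are both orthogonal to $V_{t-1}$. Since $U'\perp W$, (3) and (F4) show that the block of $Z$ from $W$ to $U'$ has independent $\mathcal N(0,1/d)$ entries in orthonormal bases.

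If $W\ne\{0\}$, then (F2) shows that its smallest singular value is at least $1/2$, except with probability $e^{-d/32}$. In that case, and trivially if $W=\{0\}$,

$$\|\Pi_Wv\|^2\le12\,\|\Pi_UGv\|^2\qquad\text{for all }v\in V_t.\tag{8}$$

**The unexplored block amplifies.** Now condition on the transcript after batch (b). The subspace $Y=\Pi_UGV_t$ is fixed and has dimension at most $q$. By (3) and (F4), the compression $X$ of $G$ to $U$ is distributed as the compression of a fresh $\mathrm{GOE}(d)$ matrix. The conclusion of Lemma 2 thus holds for $X$ and $Y$, except with probability $C_1\gamma^{-2}e^{-c_1\gamma^2d}$.

**Progress in one phase.** Suppose that $\mathcal V$, (8) and the conclusion of Lemma 2 all hold. Apply $\Pi_U$ to (6). Since $b\in V_t$,

$$\big((2+\gamma)I-X\big)\Pi_Uw^*=\Pi_UG\,\Pi_{V_t}w^*\in Y.$$

Both (8) and Lemma 2 are uniform over their vectors, so they apply even though $w^*$ depends on the whole instance. They give

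$$\|\Pi_Ww^*\|^2\le12\,\|\Pi_UG\,\Pi_{V_t}w^*\|^2\le12C_1\sqrt\gamma\,\|\Pi_Uw^*\|^2.$$

With $\Delta_t=\mathrm{dist}(w^*,V_t)^2$, we obtain

$$\Delta_{t-1}=\Delta_t+\|\Pi_Ww^*\|^2\le\big(1+12C_1\sqrt\gamma\big)\Delta_t.\tag{9}$$

**Conclusion.** We have $\Delta_0=\|w^*\|^2>0$ and $\hat w\in V_T$. If (9) holds in every phase, then

$$\|\hat w-w^*\|^2\ge\Delta_T\ge\exp\big(-12C_1\sqrt\gamma\,T\big)\|w^*\|^2.$$

The bound on $P$ gives $\sqrt\gamma\,T\le\sqrt{24/C}+10c\log(1/\epsilon)$. For small $c$ and large $C$, it follows that $12C_1\sqrt\gamma\,T<\log(1/\epsilon)$. Hence $\hat w$ is not an $\epsilon$-solution.

It remains to add the failure probabilities. We have $T\le1+\sqrt\kappa\log(1/\epsilon)\le\kappa/\epsilon$. By (7), their sum is at most

$$\frac\kappa\epsilon\Big(e^{-d/32}+C_1\kappa^2e^{-c_1\gamma^2d}\Big)\le\frac12e^{-Q}.$$

Finally, $N\le\kappa^2\le d$, so (5) and (7) give $\Pr(\mathcal V)\ge1/2$. Conditioning on $\mathcal V$ at most doubles the bound. Averaging over the coins completes the proof. □

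## 6 A Matching Algorithm with Momentum

Keep $N-K-1$ components in memory permanently. The set $\mathcal R$ of the other $n=K+1$ components shares the last slot. Put

$$H=\frac1N\sum_{i\in\mathcal R}f_i,\qquad F_0=F-H,\qquad\delta=\frac{nL}N.$$

The function $H$ is $\delta$-smooth, and evaluating $\nabla F_0$ causes no faults. Algorithm 1 uses a snapshot estimator for $H$ and a proximal step for $F_0$.

The method is not new in substance. It is AccSVRS [Lin et al., 2023] with $F_0$ in the role of the master node, a fixed epoch length and restarts. Its momentum between epochs goes back to [Allen-Zhu, 2018]. For $m=1$, it is a form of the sliding method of [Kovalev et al., 2022]. We include a proof to show that no logarithmic factor is lost.

For an epoch length $m\in\{1,\dots,n\}$, define

$$\theta=4\sqrt m\,\delta,\qquad\lambda=\frac{3\theta}{m+1},\qquad S=\big\lceil\sqrt{8\lambda/\mu}\,\big\rceil,\qquad h(w)=\frac\theta2\|w\|^2-H(w).$$

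**Algorithm 1: Snapshot method with one swapped slot**

> Set $x=0$. Repeat the following stage $\lceil\log_2(10/\epsilon)\rceil$ times, and then return $x$.
>
> Set $z=x$. For $s=0,\dots,S-1$, run one epoch:
>
> 1. Put $a_s=(s+2)/2$ and $w_0=y=(1-1/a_s)x+z/a_s$. Compute $g_0=\nabla H(y)$ in one sweep over $\mathcal R$. Draw $j$ uniformly from $\{1,\dots,m\}$.
> 2. For $t=0,\dots,m-1$:
>    - If $t\ge1$, draw $i$ uniformly from $\mathcal R$ and set $g_t=g_0+\frac nN\big(\nabla f_i(w_t)-\nabla f_i(y)\big)$.
>    - Find $w_{t+1}$ whose residual $\rho_t=\nabla F_0(w_{t+1})+g_t+\theta(w_{t+1}-w_t)$ satisfies $\|\rho_t\|^2\le\frac{\mu\theta}4\|w_{t+1}-w_t\|^2$.
> 3. Compute $v=\frac2{m+1}\big(\nabla h(y)-\nabla h(w_j)\big)$ in a second sweep.
> 4. Set $x=\frac2{m(m+1)}\sum_{t=0}^{m-1}(m-t)w_{t+1}$ and $z=z-(a_s/\lambda)v$.

In Step 2, $\rho_t$ is the gradient at $w_{t+1}$ of the function $F_0(w)+\langle g_t,w\rangle+\frac\theta2\|w-w_t\|^2$. Since $F_0=F-H$, this function is $\frac34\theta$-strongly convex and $(L+\theta)$-smooth. Run gradient descent from $w_t$ until its guarantee reduces the distance to the minimizer by a factor $\eta\le1/2$. Then $\|\rho_t\|\le2\eta(L+\theta)\|w_{t+1}-w_t\|$. As $8L/N\le\theta\le4\sqrt NL$, the test is met after $\mathcal O(N\log(N\kappa))$ steps, none of which causes a fault.

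**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-solution with probability at least $9/10$, using*

$$\mathcal O\Big(\big(K+m^{-1/4}K^{3/2}\sqrt{\kappa/N}\big)\log(1/\epsilon)\Big)$$

*faults. For $m=1$ it is deterministic and always succeeds. It stores $\mathcal O(1)$ vectors and makes $\mathrm{poly}(N,\kappa)\log(1/\epsilon)$ queries, independently of $d$.*

**Remark 3.** *For $m=K$ and $\kappa\ge N/\sqrt K$, the bound is $\mathcal O(K^{5/4}\sqrt{\kappa/N}\log(1/\epsilon))$. The number of queries does not depend on $d$, so (2) holds for Algorithm 1 in all sufficiently high dimensions. Theorem 1 is therefore tight.*

*Proof.* The function $h$ is $\frac34\theta$-strongly convex and $\frac54\theta$-smooth. Its Bregman divergence $D(p,p')=h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle$ thus satisfies

$$D(p,p')\ge\frac{3\theta}8\|p-p'\|^2,\qquad D(p,p')\ge\frac2{5\theta}\|\nabla h(p)-\nabla h(p')\|^2.\tag{10}$$

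Condition on the start of an epoch and fix $u\in\mathbb R^d$. Let $D_t=D(y,w_t)$ and $\xi_t=g_t-\nabla H(w_t)$. Given the past, $\xi_t$ has mean zero and second moment at most $\delta^2\|w_t-y\|^2\le\theta D_t/(6m)$.

The definition of $\rho_t$ gives

$$\nabla F(w_{t+1})=\nabla h(w_t)-\nabla h(w_{t+1})+\rho_t-\xi_t.$$

Insert this into the strong convexity inequality

$$F(w_{t+1})-F(u)\le\langle\nabla F(w_{t+1}),w_{t+1}-u\rangle-\frac\mu2\|w_{t+1}-u\|^2,$$

and use

$$\begin{aligned}
\langle\nabla h(w_t)-\nabla h(w_{t+1}),w_{t+1}-y\rangle&=D_t-D_{t+1}-D(w_{t+1},w_t),\\
\langle\rho_t,w_{t+1}-u\rangle-\tfrac\mu2\|w_{t+1}-u\|^2&\le\tfrac\theta8\|w_{t+1}-w_t\|^2,\\
-\langle\xi_t,w_{t+1}-w_t\rangle&\le\tfrac1\theta\|\xi_t\|^2+\tfrac\theta4\|w_{t+1}-w_t\|^2.
\end{aligned}$$

By (10), $D(w_{t+1},w_t)$ absorbs both squared step lengths. Since $\mathbb E\langle\xi_t,w_t-u\rangle=0$,

$$\mathbb E[F(w_{t+1})-F(u)]\le\mathbb E\Big[\langle\nabla h(w_t)-\nabla h(w_{t+1}),y-u\rangle+\Big(1+\frac1{6m}\Big)D_t-D_{t+1}\Big].$$

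Multiply by $m-t$ and sum over $t$. As $D_0=0$, the right side becomes at most

$$\sum_{t=1}^m\mathbb E\Big[\langle\nabla h(y)-\nabla h(w_t),y-u\rangle-\frac56D_t\Big].$$

Divide by $m(m+1)/2$, and apply the convexity of $F$ and the second inequality in (10). The new point $x^+$ satisfies

$$\mathbb E[F(x^+)-F(u)]\le\mathbb E\Big[\langle v,y-u\rangle-\frac1{2\lambda}\|v\|^2\Big].\tag{11}$$

Take $u=(1-1/a_s)x+w^*/a_s$, so that $y-u=(z-w^*)/a_s$. Write $F^*=F(w^*)$. Multiplying (11) by $a_s^2$ and using convexity again gives

$$\mathbb E\Big[a_s^2\big(F(x^+)-F^*\big)+\frac\lambda2\|z^+-w^*\|^2\Big]\le(a_s^2-a_s)\big(F(x)-F^*\big)+\frac\lambda2\|z-w^*\|^2.$$

We have $a_0=1$ and $a_s^2-a_s\le a_{s-1}^2$. A stage that leads from $x_0$ to $x_S$ therefore satisfies

$$\mathbb E\|x_S-w^*\|^2\le\frac2\mu\,\mathbb E[F(x_S)-F^*]\le\frac{4\lambda}{\mu(S+1)^2}\|x_0-w^*\|^2\le\frac12\|x_0-w^*\|^2.$$

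Iterating over the stages and applying Markov's inequality proves the accuracy claim. Each epoch causes at most $2n+m\le6K$ faults, and $S=\mathcal O(1+m^{-1/4}\sqrt{K\kappa/N})$. Only $w_j$ and a running weighted sum of the inner iterates need to be kept. □

## 7 Deterministic and Sequential Access

SIG is both deterministic and sequential. We now find what each restriction costs. The first result adapts the resisting oracle of [Woodworth and Srebro, 2016] to the phases of Section 3.2.

**Theorem 3.** *Let $1\le K<N$ and $\kappa\ge CN/K$, and suppose that (2) holds. Every deterministic $(Q,P)$-algorithm with*

$$P\le c\,K^{3/2}\sqrt{\kappa/N}\,\log(1/\epsilon)$$

*fails to return an $\epsilon$-solution on some quadratic instance satisfying Assumptions 1 and 2.*

*Proof.* For orthonormal vectors $v_0,\dots,v_J$ and sets $\mathcal I_j$ of size $\lceil K/2\rceil$, let

$$f_i(w)=\frac\mu2\|w\|^2-\mu\langle v_0,w\rangle+\frac L{16}\sum_{j=1}^J\mathbf 1[i\in\mathcal I_j]\,\langle v_{j-1}-v_j,w\rangle^2.$$

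Each Hessian lies between $\mu I$ and $(\mu+L/2)I\preceq LI$.

Fix $v_0$. In phase $t$, answer the queries using only the terms with $j<t$. When the phase ends, choose $\mathcal I_t$ among its idle components, and choose $v_t$ orthogonal to all query points so far. If the algorithm stops in phase $T$, put $J=4T-1$ and choose $v_T,\dots,v_J$ orthogonal to all query points and to the output. The remaining sets are arbitrary. This requires $d\ge Q+1+4T$, which follows from (2).

The answers agree with the final instance. For a query in phase $t$, term $t$ is absent from the queried component, and all later terms vanish together with their gradients.

Let $p_j=\langle v_j,w^*\rangle$ and $\beta=\kappa\lceil K/2\rceil/(8N)$. The minimizer is nonzero and lies in the span of the $v_j$. The optimality conditions give

$$p_j=\beta(p_{j-1}-2p_j+p_{j+1})\quad(1\le j\le J),\qquad p_{J+1}:=p_J.$$

Thus $p_j$ is proportional to $\cosh(\omega(J+\frac12-j))$, where $\omega>0$ and $2\beta(\cosh\omega-1)=1$. In particular, $\omega\le\beta^{-1/2}$ and $e^{-\omega}|p_j|\le|p_{j+1}|\le|p_j|$. Therefore

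$$\|\hat w-w^*\|^2\ge\sum_{j=T}^{4T-1}p_j^2\ge e^{-2\omega T}\sum_{j=0}^{3T-1}p_j^2\ge\frac34e^{-2T/\sqrt\beta}\,\|w^*\|^2.$$

Since $T\le1+2P/K$ and $\beta\ge K\kappa/(16N)$, the last expression exceeds $\epsilon\|w^*\|^2$ for small $c$ and large $C$. □

Algorithm 1 with $m=1$ matches Theorem 3.

The intermediate epoch lengths are optimal as well, once sequential reads are counted separately. Suppose that memory has one slot. Call a fault a *seek* unless it replaces component $i$ by component $i+1$ modulo $N$.

**Corollary 1.** *Let $K=N-1$, $\kappa\ge C\sqrt N$ and $2\le m\le N$, and put $\Lambda=\sqrt\kappa\log(1/\epsilon)$. Algorithm 1 uses $\mathcal O(Nm^{-1/4}\Lambda)$ faults, of which $\mathcal O(m^{3/4}\Lambda)$ are seeks. Conversely, suppose that (2) holds. Any randomized $(Q,P)$-algorithm with $P\le cNm^{-1/4}\Lambda$ and at most $cm^{3/4}\Lambda$ seeks succeeds with probability at most $e^{-Q}$ on some instance satisfying Assumptions 1 and 2.*

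*Proof.* Algorithm 1 runs $\mathcal O(m^{-1/4}\Lambda)$ epochs. Each consists of two sequential sweeps and $m-1$ random loads, which gives the upper bound.

For the converse, take the instance of Theorem 1 with $m$ components, one slot and strong convexity $2\mu$. Store $B=\lfloor N/m\rfloor$ consecutive copies of each component, and pad with zero functions. Since $mB\ge N/2$, the resulting instance satisfies Assumptions 1 and 2 and has the same minimizer.

An algorithm for the large instance can be simulated on the small one. The simulation needs a fault only at a seek, or when a sequential read reaches the start of a block. With $R$ seeks there are at most $R+1$ sequential runs, so it makes at most

$$P/B+2R+1\le4cm^{3/4}\Lambda+1$$

faults. For small $c$ and large $C$, this is below the threshold of Theorem 1. □

## 8 Discussion

We determined, up to constants and for every memory size, the page-fault complexity of the problem class of [Xie et al., 2018] in the first-order model, for ill-conditioned problems in high dimension. The $K\kappa^2$ guarantee of SIG can be improved to $K^{3/2}\sqrt{\kappa/N}$ while keeping deterministic sweeps and $\mathcal O(1)$ stored vectors, and no deterministic method does better. Randomization saves a further factor $K^{1/4}$ and no more.

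The results have three limits. First, the masks in (4) make the components non-convex, so Theorem 1 does not apply to logistic regression or other sums of convex losses. Second, we count only faults, and Algorithm 1 is not tuned to minimize queries. Third, the lower bounds assume oracle access. We do not know whether the same rates are optimal for algorithms that read the full descriptions of the resident components and retain a limited number of bits between faults.

## A Proof of Lemma 2

Put $d'=\dim U$, $r=\lfloor\gamma d/16\rfloor$ and $k=\lfloor r\sqrt\gamma/5\rfloor$. For large $C_1$, the hypothesis $\gamma^2d\ge C_1q$ implies

$$k\ge\gamma^{3/2}d/100,\qquad q\le k/16,\qquad d'\ge(1-\gamma/16)d.$$

**Eigenvalues near the edge.** Consider the leading $r\times r$ block of the tridiagonal model (F3). For $j<r$, the number $\sqrt{(d'-j)/d}$ lies in $[1-\gamma/8,1]$. By (F2) with one column, the $j$-th off-diagonal entry is within $\gamma/24$ of this number, except with probability $2e^{-\Omega(\gamma^2d)}$. Each diagonal entry has absolute value at most $\gamma/6$, with a failure probability of the same form.

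When all these bounds hold, each of the three diagonals is entrywise within $\gamma/6$ of the corresponding diagonal of the adjacency matrix of a path on $r$ vertices. The two matrices then differ by at most $\gamma/2$ in operator norm. The $k$-th largest eigenvalue of the path is

$$2\cos\frac{\pi k}{r+1}\ge2-\frac{\pi^2\gamma}{25}\ge2-\frac\gamma2.$$

Weyl's inequality and Cauchy interlacing show that the $k$-th largest eigenvalue of $X$ is at least $2-\gamma$. Also, $\|X\|\le2+\gamma$ except with probability $2e^{-\gamma^2d/4}$, by (F1).

Let $E$ be the span of the top $k$ eigenvectors of $X$. On the events above, $((2+\gamma)I-X)x=y$ implies

$$\|\Pi_Ey\|\le2\gamma\|x\|.\tag{12}$$

**Overlap with $Y$.** Enlarge $Y$ to have dimension exactly $q$. By orthogonal invariance, $E$ is a uniformly random $k$-dimensional subspace of $U$. To bound the smallest value of $\|\Pi_Ey\|/\|y\|$ on $Y$, we may therefore fix $E$ and take $Y$ to be the range of a $d'\times q$ standard Gaussian matrix $\Xi$.

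By (F2), except with probability $2e^{-k/32}$, all $a\in\mathbb R^q$ satisfy

$$\|\Pi_E\Xi a\|\ge\Big(\sqrt k-\sqrt q-\frac{\sqrt k}4\Big)\|a\|\ge\frac{\sqrt k}2\|a\|,\qquad\|\Xi a\|\le3\sqrt d\,\|a\|.$$

Hence, for all $y\in Y$,

$$\|\Pi_Ey\|^2\ge\frac k{36d}\|y\|^2\ge\frac{\gamma^{3/2}}{3600}\|y\|^2.\tag{13}$$

Combining (12) and (13) gives $\|y\|^2\le14400\sqrt\gamma\,\|x\|^2$.

The total failure probability is $\mathcal O(d)\,e^{-\Omega(\gamma^2d)}$. Write $d=\gamma^{-2}\cdot\gamma^2d$ and absorb the second factor into the exponential. This bounds the failure probability by $C_1\gamma^{-2}e^{-c_1\gamma^2d}$ for suitable absolute constants. □
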